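\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{FedDIP Revisited: A Short Convergence Proof for\\ Federated Learning with Dynamic Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) with dynamic pruning trains a sparse model over distributed nodes. The convergence theorem for FedDIP, due to Long et al., bounds the average squared gradient by the initial loss gap, the accumulated pruning error, and a noise term. Its proof uses three lemmas and an imported estimate of client drift. We prove the theorem, for the recursion with which it is stated, from one variance computation and one telescoping sum. We obtain the printed bound when the smoothness constant satisfies $L\le1$. For $L>1$ we restore a factor $L$ that is lost in the last line of the original proof; the printed bound is false for $L>\pi^2/3$. With several local steps per round, we show that an additional noise term is necessary, and we prove the amended bound for every iterate under uniform versions of the assumptions.
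\end{abstract}

\section{Introduction}
Federated Learning (FL) \cite{mcmahan} trains a shared model on data that remain at the nodes. Pruning makes this model cheaper to store and transmit, but it also perturbs the training. Long, Anagnostopoulos, Parambath and Bi \cite{feddip} introduced the pruning method FedDIP and bounded the effect of this perturbation in their Theorem~1.

Their proof splits the inner product between the update and the gradient into three squares. One square is bounded through the drift of the local models, by equations quoted from \cite{wan}. Another must cancel a second-moment term. This raises the question: \textit{How much of this argument does the bound need?} It needs none of these steps. In the recursion for which the theorem is stated, the aggregated update is an unbiased gradient estimate. The expected inner product is therefore known exactly, and data heterogeneity enters only as variance.

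The printed statement also needs repair, so no proof can establish it verbatim. We describe each repair and give a counterexample that forces it.

Section~\ref{sec:rw} discusses earlier work and our contribution. Sections~\ref{sec:pre} and~\ref{sec:fw} fix the notation and the recursion. Section~\ref{sec:ca} states the theorems, Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:con} concludes.

\section{Related Work \& Contribution}
\label{sec:rw}
\subsection{Convergence under Pruning \& Local Updates}
Ghadimi and Lan \cite{gl} analyze non-convex Stochastic Gradient Descent (SGD) by summing the expected smoothness inequality. DPF \cite{dpf} treats centralized dynamic pruning and measures its error by the pruning quality $\delta_t$. PruneFL \cite[Theorem~2]{prunefl} bounds the cost of pruning through the Lipschitz constant of the loss, for masked gradients, full participation and a small constant step size. Gradient diversity \cite{yin} serves as a measure of heterogeneity in \cite{hm,wan}, and the proof in \cite{feddip} follows \cite{wan}.

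For local updates, \cite{adaptive} compares the local models with a centralized gradient descent trajectory restarted in each round. The works \cite{woodworth,glasgow} use a piecewise quadratic loss to show that noisy local steps create a bias that averaging over nodes does not remove. The recent analysis \cite{abc} covers partial participation under weak noise assumptions. It does not involve pruning, and its step-size condition excludes the first step $\eta_1=1/L$ used here. We know of no proof of the FedDIP bound other than that of its authors.

\subsection{Contribution}
Our main proof combines the computation of \cite{gl} with the Lipschitz step of \cite{prunefl,feddip}. Neither ingredient is new; the simplification is that the two suffice. Our treatment of local steps borrows the reference trajectory of \cite{adaptive}, and our third example adapts \cite{woodworth,glasgow}. The contributions are:
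\begin{itemize}
\item A short proof of the FedDIP theorem, with its constant corrected, that uses no drift estimate and no smoothness of the local losses.
\item A bound on every iterate for any number of local steps.
\item Three one-dimensional examples that explain the corrections.
\end{itemize}

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Here} & \textbf{In \cite{feddip}} & \textbf{Meaning}\\
\hline\hline
$x_t$ & $\bar{\boldsymbol\omega}^{\prime(t)}$ & pruned global model ($x_1=\boldsymbol\omega_1$)\\
$y_t$ & $\bar{\boldsymbol\omega}^{t}$ & global model before pruning\\
$g_t$ & $\tilde{\mathbf v}^{\prime(t)}$ & aggregated stochastic gradient\\
$a_t$ & $\nabla f(\bar{\boldsymbol\omega}^{\prime(t)})$ & true gradient $\nabla f(x_t)$\\
$\sigma^2$ & $\sum_n\rho_n\sigma_n^2$ & mean noise variance\\
$E_l$ & $E_l$ & local steps per round\\
\hline
\end{tabular}
\caption{Notation}
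\label{tab:not}
\end{table}

\section{Preliminaries}
\label{sec:pre}
\subsection{Federated Learning}
Table~\ref{tab:not} translates our notation into that of \cite{feddip}. There are $N$ nodes with differentiable losses $f_n:\mathbb R^d\to\mathbb R$ and weights $\rho_n>0$ that sum to one. The global loss is $f=\sum_n\rho_nf_n$. As in the analysis of \cite{feddip}, the losses do not change with time.

Let $\F_\tau$ be the history before a round that starts at step $\tau$, including the current model and mask. The server selects nodes $n_1,\dots,n_K$, each with conditional law $\rho$ given $\F_\tau$. The selections need not be independent. This covers sampling with replacement, and sampling without replacement with inclusion probabilities $K\rho_n$ (list the sample in random order).

\subsection{Model Pruning}
A mask $m\in\{0,1\}^d$ prunes a model $y$ to the entrywise product $m\odot y$. This map is linear and does not increase the Euclidean norm. Masks may depend arbitrarily on the past, so all pruning criteria and sparsity schedules are covered.

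\section{The FedDIP Recursion}
\label{sec:fw}
The initial pruned model $x_1$ is fixed, or random with finite mean. At step $t$, the $k$-th selected node evaluates at its model $x_{k,t}$ the stochastic gradient
\[
g_{k,t}=\nabla f_{n_k}(x_{k,t})+\xi_{k,t}.
\]
With $g_t=\frac1K\sum_kg_{k,t}$, the global model evolves by
\begin{equation}
\label{eq:rec}
y_{t+1}=x_t-\eta_tg_t,\qquad x_{t+1}=m_{t+1}\odot y_{t+1}.
\end{equation}

\textbf{Synchronized recursion.} Section~V of \cite{feddip} selects nodes at every $t$ and sets $x_{k,t}=x_t$ before each update. Its Theorem~1 is stated with this recursion.

\textbf{Local recursion.} The appendix of \cite{feddip} also lets the nodes take $E_l$ steps between aggregations. Rounds then start at $\tau=1,1+E_l,1+2E_l,\dots$, with $x_{k,\tau}=x_\tau$. Within a round the nodes and the mask are fixed, and
\begin{equation}
\label{eq:loc}
x_{k,t+1}=m_\tau\odot(x_{k,t}-\eta_tg_{k,t}).
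\end{equation}
By linearity, $x_t=\frac1K\sum_kx_{k,t}$. The case $E_l=1$ is the synchronized recursion.

\section{Theoretical \& Convergence Analysis}
\label{sec:ca}
We first recall the definitions and assumptions of \cite{feddip}. \textbf{Note on proofs:} \textit{both theorems are proved in full in the Appendix.}

\begin{definition}
The pruning quality is $\delta_t=\|y_t-x_t\|^2/\|y_t\|^2$, with $\delta_t=0$ if $y_t=0$.
\end{definition}

\begin{definition}
\label{def:gamma}
The heterogeneity $\gamma\ge1$ is a constant such that $\sum_n\rho_n\|\nabla f_n(x)\|^2\le\gamma\|\nabla f(x)\|^2$ for all $x$.
\end{definition}

\begin{assumption}[Smoothness]
\label{as:1}
For some $L>0$ and all $x,y$,
\[
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.
\]
\end{assumption}

\begin{assumption}[Lipschitz loss]
\label{as:2}
For all $x,y$, $|f(x)-f(y)|\le\mu\|x-y\|$.
\end{assumption}

\begin{assumption}[Bounded variance]
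\label{as:3}
Given the selected nodes and all steps before $t$, the noises $\xi_{1,t},\dots,\xi_{K,t}$ are centered and uncorrelated, and $\|\xi_{k,t}\|^2$ has mean at most $\sigma_{n_k}^2$.
\end{assumption}

\begin{assumption}[Bounded aggregated gradient]
\label{as:4}
For all $t$, $\|\sum_n\rho_n\nabla f_n(x_t)\|\le G$.
\end{assumption}

The proof of Lemma~3 in \cite{feddip} uses centering and the absence of correlation; we have made both explicit. Put
\begin{align*}
B_T&=2L\,\E\bigl(f(x_1)-f^*\bigr)+2L\mu\sum_{t=1}^T\E\bigl[\sqrt{\delta_{t+1}}\,\|y_{t+1}\|\bigr],\\
\chi&=\frac{(\gamma-1)L^2+L}{2K}\,\sigma^2+\frac{(\gamma-1)\gamma E_l^2L^2G^2}{2},\\
V&=\sigma^2/K+(\gamma-1)G^2,
\end{align*}
where $f^*$ is the optimal loss. For $\eta_t=1/(tL)$, the bound printed in \cite{feddip} is\footnote{The printed formula has an unmatched bracket. We close it before the last term, in which the sum over $t$ has already been evaluated. We also supply the expectation on the left side.}
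\begin{equation}
\label{eq:printed}
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le B_T+\frac{\pi^2\chi}{3L^2}.
\end{equation}
Its last term arises there from $2L\chi\sum_{t\ge1}\eta_t^2$, which in fact equals $\pi^2\chi/(3L)$. Section~\ref{sec:ex} shows that neither expression is valid for all $L$. The larger of the two,
\[
C=\max\Bigl\{\frac{\pi^2\chi}{3L^2},\frac{\pi^2\chi}{3L}\Bigr\},
\]
always is.

\begin{theorem}[FedDIP Convergence]
\label{th:1}
Consider the synchronized recursion under Assumptions~\ref{as:1}--\ref{as:4}, with $\eta_t=1/(tL)$. Let $f^*$ be the optimal loss, or any number with $f^*\le\E f(x_{T+1})$. Then, for any value $E_l\ge1$ in $\chi$,
\begin{equation}
\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le B_T+\frac{\pi^2}{6}V\le B_T+C.
\end{equation}
\end{theorem}

For $L\le1$ this gives \eqref{eq:printed} exactly, and for $L>1$ it gives \eqref{eq:printed} with the lost factor restored.

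\begin{theorem}[Local Steps]
\label{th:2}
Consider the local recursion under Assumptions~\ref{as:1}--\ref{as:3}, with $\eta_t=1/(tL)$ and $f^*\le\inf f$. Suppose that each $\nabla f_n$ is $L$-Lipschitz and that $\|\nabla f\|\le G$ everywhere. Then, for every $t\le T+1$,
\begin{align*}
\E\|\nabla f(x_t)\|^2&\le B_T+\frac{\pi^2}{6}\Bigl[\frac{\sigma^2}{K}+(\gamma-1)E_l^2G^2\Bigr]\\
&\qquad+\frac{\pi^2}{6}(E_l^2-1)\sigma^2\\
&\le B_T+C+\frac{\pi^2}{6}(E_l^2-1)\sigma^2.
\end{align*}
\end{theorem}

The two added hypotheses are uniform versions of Assumptions~\ref{as:1} and~\ref{as:4}. The first is also used in the drift step of \cite{feddip}, and the second always holds with $G=\mu$. For exact local gradients ($\sigma=0$), the first inequality implies \eqref{eq:printed} for all $L$ and $E_l$. For noisy gradients, the last term cannot be deleted.

\begin{remark}
The right side of \eqref{eq:printed} does not tend to zero, so that bound alone does not show that gradients vanish. However, if $f^*\le\inf f$ and $\sup_TB_T<\infty$, inequality \eqref{eq:weighted} below gives $\sum_t\E\|a_t\|^2/t<\infty$. The average in \eqref{eq:main} then tends to zero by Kronecker's lemma.
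\end{remark}

\section{Evaluation on Explicit Instances}
\label{sec:ex}
\subsection{Setup}
All examples have $d=1$, uniform weights, mask $1$, and $f^*=\min f=0$. The pruning sum is then zero. Let $h(0)=0$, and let $h'(x)$ be $Lx$ clipped to $[-2,2]$. Assumptions~\ref{as:1}--\ref{as:4} hold in each example with $\mu=G=2$.

\subsection{Dependence on the Smoothness Constant}
\subsubsection{The term $\pi^2\chi/(3L^2)$ fails for large $L$}
Take all $f_n=h$, $K=E_l=1$, $x_1=0$, $T=2$, and independent uniform noise $\pm1$. Then $x_2=\pm1/L$, so the left side of \eqref{eq:printed} is $1/2$. Since $\gamma=1$, $B_2=0$ and $\chi=L/2$, the right side is $\pi^2/(6L)$. This is smaller when $L>\pi^2/3$. We do not claim that this threshold is optimal.

\subsubsection{The term $\pi^2\chi/(3L)$ fails for small $L$}
Take $N=3$, $f_1=3h$, $f_2=f_3=0$, no noise, $K=E_l=1$, $x_1=1/L$ and $T=2$. Then $x_2=-2/L$ with probability $1/3$, and $x_2=1/L$ otherwise. The left side is $3/2$. Since $\gamma=3$, $B_2=1$ and $\chi=12L^2$, the proposed bound is $1+4\pi^2L$. This is smaller when $L<1/(8\pi^2)$.

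\subsection{Noisy Local Steps}
Take $L=1$ and all $f_n=f$, where $f=h$ on $[0,\infty)$ and $f=h/2$ on $(-\infty,0)$. Let $x_1=0$, $E_l\ge2$, $T=3$ and $N>K$, with independent uniform noise $\pm1$. Then $x_{k,2}=\pm1$, and $x_3$ is the average of the $K$ bounded i.i.d.\ variables
\[
x_{k,2}-\tfrac12\bigl(f'(x_{k,2})+\xi_{k,2}\bigr),
\]
whose mean is $-1/8$. By the law of large numbers and bounded convergence, $\E f'(x_3)^2\to1/256$ as $K\to\infty$. On the other hand, $B_3=0$ and $\chi=1/(2K)\to0$.

Hence no bound $B_T+c\chi$ with $c$ independent of $K$ holds for the local recursion, even under the hypotheses of Theorem~\ref{th:2}. The step of \cite{feddip} that fails here is the drift estimate. It is proportional to $\gamma-1$, although noise separates the local models even when $\gamma=1$.

\section{Conclusions}
\label{sec:con}
Once its constant is corrected, the FedDIP theorem follows from the standard SGD computation with one added pruning term. Noisy local steps require a further term, and with it the bound holds at every iterate. We have not determined the best dependence of that term on $E_l$, nor treated a regularizer that changes during training.

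\begin{thebibliography}{99}
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{feddip} Q. Long, C. Anagnostopoulos, S. P. Parambath, and D. Bi, ``FedDIP: Federated learning with extreme dynamic pruning and incremental regularization,'' in \emph{IEEE ICDM}, 2023, pp. 1187--1192. We refer to the version arXiv:2309.06805.
\bibitem{wan} S. Wan, J. Lu, P. Fan, Y. Shao, C. Peng, and K. B. Letaief, ``Convergence analysis and system design for federated learning over wireless networks,'' arXiv:2105.00872, 2021.
\bibitem{gl} S. Ghadimi and G. Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol. 23, no. 4, pp. 2341--2368, 2013.
\bibitem{dpf} T. Lin, S. U. Stich, L. Barba, D. Dmitriev, and M. Jaggi, ``Dynamic model pruning with feedback,'' in \emph{ICLR}, 2020.
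\bibitem{prunefl} Y. Jiang, S. Wang, V. Valls, B. J. Ko, W.-H. Lee, K. K. Leung, and L. Tassiulas, ``Model pruning enables efficient federated learning on edge devices,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}; arXiv:1909.12326.
\bibitem{yin} D. Yin \emph{et al.}, ``Gradient diversity: A key ingredient for scalable distributed learning,'' in \emph{AISTATS}, 2018.
\bibitem{hm} F. Haddadpour and M. Mahdavi, ``On the convergence of local descent methods in federated learning,'' arXiv:1910.14425, 2019.
\bibitem{adaptive} S. Wang, T. Tuor, T. Salonidis, K. K. Leung, C. Makaya, T. He, and K. Chan, ``Adaptive federated learning in resource constrained edge computing systems,'' \emph{IEEE J. Sel. Areas Commun.}, 2019; arXiv:1804.05271.
\bibitem{woodworth} B. Woodworth \emph{et al.}, ``Is local SGD better than minibatch SGD?'' in \emph{ICML}, 2020.
\bibitem{glasgow} M. Glasgow, H. Yuan, and T. Ma, ``Sharp bounds for federated averaging (local SGD) and continuous perspective,'' in \emph{AISTATS}, 2022.
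\bibitem{abc} Z. Wang, K. Huang, K. H. Johansson, and S. Pu, ``On federated averaging with partial participation under a general variance condition,'' arXiv:2611.14239, 2026.
\end{thebibliography}

\appendix[Proofs]
Recall that $a_t=\nabla f(x_t)$ and $\eta_t=1/(tL)$. Apply Assumption~\ref{as:1} to the gradient step in \eqref{eq:rec}, and Assumption~\ref{as:2} to the pruning step:
\begin{multline*}
2L\bigl(f(x_{t+1})-f(x_t)\bigr)\le\frac{\|g_t\|^2}{t^2}-\frac{2\langle a_t,g_t\rangle}{t}\\
+2L\mu\sqrt{\delta_{t+1}}\,\|y_{t+1}\|.
\end{multline*}
Put $Q_t=\E\bigl[\|g_t\|^2/t^2-2\langle a_t,g_t\rangle/t\bigr]$. Taking expectations and summing gives
\begin{equation}
\label{eq:tel}
2L\,\E\bigl(f(x_{T+1})-f^*\bigr)\le B_T+\sum_{t=1}^TQ_t.
\end{equation}

\begin{lemma}
\label{lem}
Let step $t$ belong to the round that starts at $\tau$, and let $w$ be $\F_\tau$-measurable with $\|\nabla f(w)\|\le G$. Put
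\[
z_k=\nabla f_{n_k}(w)-\nabla f(w)+\xi_{k,t},\qquad z=\frac1K\sum_kz_k.
\]
Then $\E[z\mid\F_\tau]=0$, $\E\|z\|^2\le V$, and $\E\|z_k\|^2\le\sigma^2+(\gamma-1)G^2$.
\end{lemma}

\begin{proof}
Given $\F_\tau$, the vector $u_k=\nabla f_{n_k}(w)-\nabla f(w)$ is centered, with second moment
\[
\sum_n\rho_n\|\nabla f_n(w)\|^2-\|\nabla f(w)\|^2\le(\gamma-1)G^2.
\]
By convexity, the average of the $u_k$ obeys the same bound. By Assumption~\ref{as:3}, the noises are centered and are orthogonal in mean square to the $u_k$ and to each other. They add at most $\sigma^2$ to $\E\|z_k\|^2$ and at most $\sigma^2/K$ to $\E\|z\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Lemma~\ref{lem} with $\tau=t$ and $w=x_t$ gives $g_t=a_t+z$, where $\E\langle a_t,z\rangle=0$. Hence
\[
Q_t=\frac{\E\|z\|^2}{t^2}-\Bigl(\frac2t-\frac1{t^2}\Bigr)\E\|a_t\|^2\le\frac V{t^2}-\frac{\E\|a_t\|^2}{t}.
\]
The left side of \eqref{eq:tel} is nonnegative, so
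\begin{equation}
\label{eq:weighted}
\frac1T\sum_{t=1}^T\E\|a_t\|^2\le\sum_{t=1}^T\frac{\E\|a_t\|^2}{t}\le B_T+\frac{\pi^2}{6}V.
\end{equation}
Finally, by the definitions of $C$ and $\chi$,
\begin{align}
\frac{6C}{\pi^2}&=\max\{1,L\}\Bigl[\Bigl(\gamma-1+\frac1L\Bigr)\frac{\sigma^2}K+\gamma(\gamma-1)E_l^2G^2\Bigr]\notag\\
&\ge\sigma^2/K+(\gamma-1)E_l^2G^2\ge V.
\label{eq:cmp}
\end{align}
This proves both inequalities in \eqref{eq:main}.
\end{proof}

The rest of the Appendix concerns only local steps.

\begin{proof}[Proof of Theorem~\ref{th:2}]
Write $|X|=(\E\|X\|^2)^{1/2}$ and $A^2=\sigma^2+(\gamma-1)G^2$, so that $V\le A^2$. Fix a round that starts at $\tau$, and write its steps as $t=\tau+j$ with $0\le j<E_l$.

\emph{Drift.} Define the $\F_\tau$-measurable trajectory
\[
w_\tau=x_\tau,\qquad w_{t+1}=m_\tau\odot\bigl(w_t-\eta_t\nabla f(w_t)\bigr).
\]
At step $t$, take $z_k$ and $z$ from Lemma~\ref{lem} with $w=w_t$. Then
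\begin{equation}
\label{eq:split}
g_{k,t}-\nabla f(w_t)=z_k+\nabla f_{n_k}(x_{k,t})-\nabla f_{n_k}(w_t).
\end{equation}
Let $D_t=L\max_k|x_{k,t}-w_t|$. Within the round, \eqref{eq:loc}, \eqref{eq:split} and the triangle inequality give $D_{t+1}\le D_t+(A+D_t)/t$. Thus $(A+D_t)/t$ does not increase. Since $D_\tau=0$,
\[
D_t\le r:=Aj/\tau.
\]

\emph{One step.} Put $b=g_t-z$. Averaging \eqref{eq:split} gives $|b-\nabla f(w_t)|\le r$. Also $|a_t-\nabla f(w_t)|\le r$, because $x_t$ is the average of the $x_{k,t}$. Hence $|b-a_t|\le2r$. Since $\E\langle\nabla f(w_t),z\rangle=0$ and $|z|\le A$, both $\E\langle b,z\rangle$ and $\E\langle a_t,z\rangle$ lie in $[-Ar,Ar]$. Expanding $g_t=b+z$,
\begin{align*}
t^2Q_t&=|z|^2+2\E\langle b-ta_t,z\rangle\\
&\qquad+2t\,\E\langle b-a_t,b\rangle-(2t-1)|b|^2\\
&\le V+2(t+1)Ar+4tr|b|-(2t-1)|b|^2.
\end{align*}
Maximizing over $|b|$ yields $Q_t\le V/t^2+A^2e_t/\tau^2$, where
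\[
e_t=\frac{2j\tau(t+1)}{t^2}+\frac{4j^2}{2t-1}.
\]

\emph{Summation.} If $j=0$, then $e_t=0$. For $j\ge1$, use $\tau(t+1)/t\le\tau+1$ and $\frac{2j}{2t-1}\le\frac{2j+1}{2t}$ to get
\[
e_t\le2j+\frac{3j}{t}\le2j+\frac{3j}{j+1}\le\frac43(2j+1).
\]
The last inequality is equivalent to $2j^2-3j+4\ge0$. So the $e_t$ of one round sum to at most $\frac43(E_l^2-1)$, which is zero if $E_l=1$. If $E_l\ge2$, the $i$-th round starts at $\tau\ge2i-1$, so $\sum_\tau\tau^{-2}\le\pi^2/8$. In both cases, for every $s\ge0$,
\[
\sum_{t=1}^sQ_t\le\frac{\pi^2}{6}\bigl[V+(E_l^2-1)A^2\bigr].
\]

Assumption~\ref{as:1} with $y=x-\nabla f(x)/L$ gives $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$. Apply \eqref{eq:tel} with horizon $s\le T$ and use $B_s\le B_T$:
\[
\E\|a_{s+1}\|^2\le B_T+\frac{\pi^2}{6}\bigl[V+(E_l^2-1)A^2\bigr].
\]
Substituting $V$ and $A$ gives the first inequality of the theorem, and \eqref{eq:cmp} gives the second.
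\end{proof}

\end{document}
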